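\documentclass[12pt]{article}
\usepackage{latexsym, amsmath, amsfonts, amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{\bf A Direct Proof of the Representation Theorem for Generalized Convex Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent {\bf Abstract.} By a theorem of N.~N.~Luan and N.~D.~Yen (arXiv:1705.06874), the nonempty generalized convex polyhedra of a locally convex Hausdorff space are exactly the sums of a polytope, a finitely generated cone, and a closed linear subspace. The original proof reduces this statement to the finite-dimensional Minkowski--Weyl theorem. We give a shorter proof, which needs neither the reduction nor the Minkowski--Weyl theorem. One implication is an induction on the number of strict inequalities, and the other is an elimination of scalar unknowns. The only quoted result is that a closed linear subspace is an intersection of kernels of continuous linear functionals.
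\end{quote}

\section{Introduction}

A nonempty convex polyhedron in $\mathbb R^n$ can be described either by finitely many linear inequalities or by finitely many generating points and directions. The equivalence of the two descriptions is the Minkowski--Weyl theorem \cite[Theorem~19.1]{Rock_1970}, on which much of linear programming is built.

\medskip
For optimization in locally convex spaces, Bonnans and Shapiro \cite[Definition~2.195]{BS} work with \textit{generalized convex polyhedra}, the sets cut out of a closed affine subspace by finitely many continuous linear inequalities. Both the dimension and the codimension of the subspace may be infinite. Building on a Banach space result of Zheng \cite[Corollary~2.1]{Zheng}, Luan and Yen \cite[Theorem~2.7]{LY} extended the Minkowski--Weyl theorem to these sets. Their theorem is a basic tool in the later studies of Luan, Yao and Yen \cite{LYY} and of Luan, Nam and Yen \cite{LNY}.

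\medskip
The proof in \cite{LY} is the only earlier proof of the full theorem known to us. It first decomposes a polyhedron into a finite-dimensional polyhedron and a closed subspace \cite[Proposition~2.6]{LY}, and then quotes both implications of the Minkowski--Weyl theorem. Passing to finite dimensions and back takes four results of functional analysis, concerning finite-dimensional subspaces, quotient spaces, closedness of sums of subspaces, and extension of functionals \cite[Theorems~1.21, 1.41, 1.42 and~3.6]{Rudin}.

\medskip
Our aim is to show that this passage can be omitted, because two elementary devices work directly in the given space. Neither device is new. The first is to subtract from a vector of a cone as large a multiple of another vector as the inequalities allow. It underlies Rockafellar's decomposition into elementary vectors \cite{Rock_1969}, which M\"uller and Regensburger \cite{MR} extended to refine Minkowski's theorem; see Kaibel \cite{Kaibel} for a related induction. The second is Gaussian and Fourier--Motzkin elimination. Together with homogenization, it gives a standard treatment of polyhedra in $\mathbb R^n$ \cite[Lecture~1]{Ziegler}.

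\medskip
What we contribute is a way of applying these devices in which dimension plays no part. In the first, we take an arbitrary generator for each pattern of strict inequalities, so that no extreme rays, bases, or complements are needed. In the second, we allow infinitely many equations, so that the closed subspace becomes part of the linear system and no closedness argument is needed. The resulting proof has two short lemmas and quotes only the Hahn--Banach theorem. For $X=\mathbb R^n$, it proves the Minkowski--Weyl theorem itself.

\medskip
Section 2 contains the whole proof and an example. Section 3, on which the proof does not depend, shows that the one quoted result cannot be dispensed with.

\section{The Representation Formula for Generalized Convex Polyhedra}

In this section, $X$ is a real locally convex Hausdorff topological vector space, $X^*$ is its dual, and $\langle\cdot,\cdot\rangle$ is the pairing between them. For a finite set $G$, we write $\conv G$ for its convex hull and $\cone G$ for the set of its nonnegative linear combinations, with $\cone\emptyset=\{0\}$.

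\begin{Definition}\label{def}{\rm (See \cite[Definition~2.195]{BS}) A \textit{generalized convex polyhedron} in $X$ is a set of the form
\begin{equation}\label{outer}
D=\{x\in L\mid \langle x_i^*,x\rangle\le\alpha_i,\ i=1,\dots,p\},
\end{equation}
where $L\subset X$ is a closed affine subspace, $x_i^*\in X^*$, and $\alpha_i\in\mathbb R$.}
\end{Definition}

The following fact is all that we take from functional analysis.

\begin{Lemma}\label{HB}{\rm (The Hahn--Banach theorem; see \cite[Theorem~3.5]{Rudin})}
Let $X_0\subset X$ be a closed linear subspace, and let $X_0^\perp$ be the set of all $x^*\in X^*$ vanishing on $X_0$. Then $x\in X_0$ if and only if $\langle x^*,x\rangle=0$ for all $x^*\in X_0^\perp$.
\end{Lemma}

The next lemma leads from inequalities to generators.

\begin{Lemma}\label{support}{\rm (One generator for each support)}
Let $f_0,\dots,f_p$ be linear functionals on a real vector space $Z$, let $N$ be their common kernel, and let
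$$K=\{z\in Z\mid f_i(z)\ge0,\ i=0,\dots,p\}.$$
Then $K=\cone G+N$ for some finite set $G\subset K$.
\end{Lemma}
{\bf Proof.} Call $I(z):=\{i\mid f_i(z)>0\}$ the \textit{support} of $z\in K$. Only finitely many supports occur. Form $G$ by choosing, for each nonempty one, any vector of $K$ with that support. Clearly, $\cone G+N\subset K$.

We show by induction on $|I(z)|$ that every $z\in K$ lies in $\cone G+N$. If $I(z)=\emptyset$, then $z\in N$. Otherwise, take $g\in G$ with $I(g)=I(z)$ and put
$$\tau:=\min_{i\in I(z)}\frac{f_i(z)}{f_i(g)}>0.$$
The number $f_i(z-\tau g)$ is zero for $i\notin I(z)$, nonnegative for $i\in I(z)$, and zero for an index attaining the minimum. So $z-\tau g$ belongs to $K$ and has a smaller support than $z$. By induction it lies in $\cone G+N$, and hence so does $z$. $\hfill\Box$

\medskip
For the opposite direction, consider unknowns $x\in X$ and $t_1,\dots,t_n\in\mathbb R$. By an \textit{admissible system} we mean an \textit{arbitrary} family of equations $h=0$ together with a \textit{finite} family of inequalities $h\le0$, where each $h$ has the form
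\begin{equation}\label{affine}
\langle x^*,x\rangle+c_1t_1+\dots+c_nt_n+c_0\qquad (x^*\in X^*,\ c_0,\dots,c_n\in\mathbb R).
\end{equation}

\begin{Lemma}\label{elim}{\rm (Elimination of a scalar unknown)}
Given an admissible system with $n\ge1$, the tuples $(x,t_1,\dots,t_{n-1})$ that can be completed to a solution by some $t_n$ form the solution set of an admissible system.
\end{Lemma}
{\bf Proof.} If $t_n$ has a nonzero coefficient in some equation, solve that equation for $t_n$ and substitute the result into all the other relations. This preserves the form \eqref{affine} and the number of inequalities.

Otherwise, $t_n$ occurs only in finitely many inequalities. Write these as $a_r\le t_n$ $(r\in R)$ and $t_n\le b_s$ $(s\in S)$, where $a_r$ and $b_s$ have the form \eqref{affine} and do not involve $t_n$. As $R$ and $S$ are finite (possibly empty), such a $t_n$ exists if and only if $a_r-b_s\le0$ for all $(r,s)\in R\times S$. Replace the inequalities involving $t_n$ by these finitely many new ones, and keep the other relations. $\hfill\Box$

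\medskip
The theorem of Luan and Yen now follows.

\begin{Theorem}\label{main}{\rm (See \cite[Theorem~2.7]{LY})}
For a nonempty set $D\subset X$ to be a generalized convex polyhedron, it is necessary and sufficient that
\begin{equation}\label{inner}
D=\conv\{u_1,\dots,u_k\}+\cone\{v_1,\dots,v_\ell\}+X_0
\end{equation}
for some vectors $u_i,v_j\in X$ and some closed linear subspace $X_0\subset X$.
\end{Theorem}
{\bf Proof.} {\it Necessity:} Let $D$ be given by \eqref{outer}. Translations preserve both forms \eqref{outer} and \eqref{inner}, so we may assume that $L$ is a linear subspace. Apply Lemma~\ref{support} to $Z=L\times\mathbb R$ and
$$f_0(x,t)=t,\qquad f_i(x,t)=\alpha_it-\langle x_i^*,x\rangle\quad(i=1,\dots,p).$$
Here $x\in D$ if and only if $(x,1)\in K$. Moreover, $N=X_0\times\{0\}$, where
$$X_0:=\{x\in L\mid\langle x_i^*,x\rangle=0,\ i=1,\dots,p\}$$
is a closed linear subspace of $X$. The vectors of $G$ have nonnegative last coordinates, so after positive scaling they are $(u_1,1),\dots,(u_k,1)$ and $(v_1,0),\dots,(v_\ell,0)$. Thus $x\in D$ if and only if
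$$(x,1)=\sum_{i=1}^k\lambda_i(u_i,1)+\sum_{j=1}^\ell\mu_j(v_j,0)+(x_0,0)$$
for some $\lambda_i\ge0$, $\mu_j\ge0$, and $x_0\in X_0$. The last coordinate says that $\sum_i\lambda_i=1$, so this is \eqref{inner}.

\smallskip
{\it Sufficiency:} Let $D$ be given by \eqref{inner}. By Lemma~\ref{HB}, $x\in D$ if and only if there are real numbers $\lambda_1,\dots,\lambda_k,\mu_1,\dots,\mu_\ell$ such that
\begin{gather*}
\lambda_1,\dots,\lambda_k,\mu_1,\dots,\mu_\ell\ge0,\qquad\sum_{i=1}^k\lambda_i=1,\\
\langle x^*,x\rangle-\sum_{i=1}^k\lambda_i\langle x^*,u_i\rangle-\sum_{j=1}^\ell\mu_j\langle x^*,v_j\rangle=0\quad\text{for all }x^*\in X_0^\perp.
\end{gather*}
This system is admissible. By $k+\ell$ applications of Lemma~\ref{elim}, $D$ is the solution set of an admissible system in $x$ alone. Its equations, which are continuous and hold on $D\ne\emptyset$, define a closed affine subspace $L$. Adding its finitely many inequalities gives \eqref{outer}. $\hfill\Box$

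\medskip
In the following example one can follow both halves of the proof, including both kinds of elimination.

\begin{Example}{\rm Let $X=C[0,2]$, with the norm topology or the weak topology. The functions vanishing on $[0,1]$ form a closed subspace $X_0$ of infinite dimension and infinite codimension. Put
$$D=\cone\{v_1,v_2,v_3\}+X_0,\qquad v_1(s)=1-s,\quad v_2(s)=s,\quad v_3(s)=1.$$
Then $x\in D$ if and only if there are $\mu_1,\mu_2,\mu_3\ge0$ with
$$x(s)=\mu_1(1-s)+\mu_2s+\mu_3\quad\text{for all }s\in[0,1].$$
The equations for $s=0$ and $s=1$ give $\mu_1=x(0)-\mu_3$ and $\mu_2=x(1)-\mu_3$. After substitution, the equations no longer involve $\mu_3$, and they define
$$L=\{x\in X\mid x(s)=(1-s)x(0)+sx(1)\ \text{for all }s\in[0,1]\}.$$
The inequalities become $0\le\mu_3$, $\mu_3\le x(0)$, and $\mu_3\le x(1)$. Eliminating $\mu_3$, we obtain
$$D=\{x\in L\mid x(0)\ge0,\ x(1)\ge0\}.$$
Conversely, apply Lemma~\ref{support} with $Z=L$, $f_0(x)=x(0)$, and $f_1(x)=x(1)$. Then $N=X_0$, and $v_1,v_2,v_3$ represent the three nonempty supports $\{0\},\{1\},\{0,1\}$. This recovers the first description of $D$.}
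\end{Example}

\section{The Role of the Hahn--Banach Theorem}

Definition~\ref{def} makes sense in every topological vector space, and local convexity entered Section 2 only through Lemma~\ref{HB}. That lemma is already implied by the case $k=\ell=1$ of Theorem~\ref{main}, so every proof of the theorem has to use it or establish it.

\begin{Proposition}
Let $X$ be any real topological vector space. The necessity part of Theorem~\ref{main} holds in $X$. The sufficiency part holds in $X$ if and only if the assertion of Lemma~\ref{HB} holds for every closed linear subspace of $X$.
\end{Proposition}
{\bf Proof.} The argument of Section 2 proves everything except the ``only if'' assertion. Suppose that the sufficiency part holds, let $X_0$ be a closed linear subspace, and let $v\notin X_0$. We must find a functional in $X_0^\perp$ that does not vanish at $v$.

Write $D:=\cone\{-v\}+X_0$ in the form \eqref{outer}. Since $L$ contains $0$ and $-v$, it contains $v$. But $v\notin D$, because $v=-\mu v+x_0$ with $\mu\ge0$ and $x_0\in X_0$ would give $v\in X_0$. Hence $\langle x_i^*,v\rangle>\alpha_i$ for some $i$. The functional $x_i^*$ is bounded above by $\alpha_i$ on the subspace $X_0\subset D$. Therefore $x_i^*\in X_0^\perp$ and $\alpha_i\ge0$, so that $\langle x_i^*,v\rangle>0$. $\hfill\Box$

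\begin{thebibliography}{99}

\bibitem{BS} J.~F. Bonnans and A. Shapiro, \textit{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{Kaibel} V. Kaibel, \textit{Another proof of the fact that polyhedral cones are finitely generated}, arXiv:0912.2927.

\bibitem{LNY} N.~N. Luan, N.~M. Nam, and N.~D. Yen, \textit{Properties of generalized polyhedral convex multifunctions}, arXiv:2303.10520.

\bibitem{LYY} N.~N. Luan, J.-C. Yao, and N.~D. Yen, \textit{On some generalized polyhedral convex constructions}, arXiv:1705.06892.

\bibitem{LY} N.~N. Luan and N.~D. Yen, \textit{A representation of generalized convex polyhedra and applications}, arXiv:1705.06874.

\bibitem{MR} S. M\"uller and G. Regensburger, \textit{Elementary vectors and conformal sums in polyhedral geometry and their relevance for metabolic pathway analysis}, arXiv:1512.00267.

\bibitem{Rock_1969} R.~T. Rockafellar, \textit{The elementary vectors of a subspace of $R^N$}, in: Combinatorial Mathematics and Its Applications, University of North Carolina Press, Chapel Hill, 1969, 104--127.

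\bibitem{Rock_1970} R.~T. Rockafellar, \textit{Convex Analysis}, Princeton University Press, Princeton, 1970.

\bibitem{Rudin} W. Rudin, \textit{Functional Analysis}, 2nd ed., McGraw-Hill, New York, 1991.

\bibitem{Zheng} X.~Y. Zheng, \textit{Pareto solutions of polyhedral-valued vector optimization problems in Banach spaces}, Set-Valued Var. Anal. \textbf{17} (2009), 389--408.

\bibitem{Ziegler} G.~M. Ziegler, \textit{Lectures on Polytopes}, Springer, New York, 1995.

\end{thebibliography}

\end{document}
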